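\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\D{\mathcal{D}}
\def\Ho{\mathcal{H}}
\def\one{\mathbf{1}}
\def\br{\mathbf{r}}
\def\fat{\mathrm{fat}}
\def\sgn{\mathrm{sgn}}
\def\mct{\mathrm{mct}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Transfer Learning for Nonparametric Regression under an Arbitrary Task Relation: Distribution-free Minimax Analysis and Adaptive Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning for nonparametric regression is studied with no smoothness or convexity assumption on the two mean functions or on the relation between them. We introduce a combinatorial quantity with three scales, the transfer dimension. When source responses may be replicated, it determines the distribution-free minimax risk up to a logarithmic factor and a parametric term, for every relation, all sample sizes, every $L_1$ bias strength and every amount of covariate shift. A single sampling plan is optimal for all relations. Replication cannot be avoided in general: under an unknown Lipschitz link, a source that is very informative with replication is useless without it. It can be avoided in the posterior drift model of Cai and Pu, whose minimax risk we determine under ordinary i.i.d.\ sampling with the two H\"older balls and the polynomials replaced by three arbitrary classes. The estimators rest on a multiscale form of confidence thresholding. An adaptive procedure and an extension to multiple sources are also given.
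\end{abstract}

\section{Introduction}

Transfer learning uses data from a source domain to improve estimation in a related target domain. Its statistical theory has largely been built one relation at a time. The two mean functions may be equal, differ by a smooth offset, be connected by a link function or share a representation, and each case has its own algorithms and rates.

In this paper we look for a rule that covers all of them. In the target domain one observes
$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n_Q,$$
and in the source domain one takes $n_P$ noisy measurements of a second function $g$. The goal is to estimate $f$.

Our starting point is the work of \citet{CaiPu}. They take $f$ and $g$ in H\"older balls of orders $\beta_Q$ and $\beta_P$ on $[0,1]^d$, with $f-g$ within $L_1$ distance $\epsilon$ of a polynomial. For covariate densities bounded above and below, they show that the minimax risk is, up to logarithms,
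\begin{equation}\label{eq:CP}
N^{-\frac{2\beta_{\max}}{2\beta_{\max}+d}}+\Big(\epsilon\wedge n_Q^{-\frac{\beta_Q}{2\beta_Q+d}}\Big)\,n_Q^{-\frac{\beta_Q}{2\beta_Q+d}}+\frac1{n_Q},
\end{equation}
where $N=n_P+n_Q$ and $\beta_{\max}=\beta_P\vee\beta_Q$. A rough source is therefore as useful as one that is as smooth as the target (\emph{auto-smoothing}), and the joint problem can be easier than both separate problems (\emph{super-acceleration}). Their estimator clips a biased pilot estimate to a uniform confidence band for $f$. They ask whether these phenomena occur elsewhere, and what happens when other classes replace the polynomials.

The general question behind these is which feature of a relation decides how much a noisy and biased source is worth. It calls for different tools. A uniform confidence band does not exist for a general class or design, and $g$ may be too complex to estimate at all.

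\subsection{Main Results and Our Contribution}

We allow any family of bounded pairs $(f,g)$. Each pair carries a nonnegative \emph{local bias} $b$, whose mean under the source design is at most $\epsilon$. In the model above, $b=|f-g-\psi|$ with $\psi$ a polynomial. The source and target designs $P$ and $Q$ are unknown and are restricted only by $Q(A)\le\varphi(P(A))$ for a concave function $\varphi$.

The \emph{transfer dimension} $D=D(\gamma,\eta,\tau)$ is the largest number of points on which $f$ can realize every sign pattern with margin $\gamma$, while $g$ stays within $\eta$ of fixed values and $b$ stays below $\tau$. Suppose that the statistician may decide in advance to repeat source measurements at the same random covariate. We prove that the minimax risk is
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{\gamma,\eta\in(0,1],\ \tau\ge0}\ \min\bigg\{\frac{D(\gamma,\eta,\tau)}{n_Q},\ \gamma^2\,\varphi\Big(\frac{\epsilon}{\tau}\wedge\frac{D(\gamma,\eta,\tau)}{n_P\,\eta^2}\Big)\bigg\}
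\end{equation}
up to a universal power of $\ln N$ and a parametric term (Theorems \ref{th:upper} and \ref{th:lower}). The only condition, needed for the lower bound, is that some point be free of bias. It is vacuous when $b\equiv0$. Three further results complete the picture.
\begin{enumerate}
\item \textbf{Replication can be indispensable.} If $f$ is a H\"older function and also an unknown Lipschitz function of $g$, replicated source data can reduce the target's contribution to the risk to the one-dimensional rate $n_Q^{-2/3}$. No amount of i.i.d.\ source data improves on the target-only rate (Theorem \ref{th:link}).
\item \textbf{It is not needed under additive posterior drift.} For the model of Cai and Pu with three arbitrary classes, we determine the minimax risk under i.i.d.\ sampling (Theorem \ref{th:iid}). Auto-smoothing holds for every class, and super-acceleration can occur between two classes neither of which is learnable.
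\item \textbf{Adaptation is nearly free.} Neither $\epsilon$ nor $\varphi$ has to be known, and the relation can be chosen from a finite list (Theorem \ref{th:ada}).
\end{enumerate}

Two ideas drive the upper bounds. First, we replace the confidence band by a sequence of predictors, one for each accuracy, each of which may fail on a small set. Repeated confidence thresholding merges them. Second, we never estimate $g$ in the general algorithm. We measure it precisely at a few covariates and coarsely at many, and pass information about $f$ from each level of precision to the next coarser one.

\subsection{Related Literature}

Minimax results under posterior drift mostly concern particular relations between smooth functions. See \citet{CaiWei} and \citet{Reeve} for classification, and \citet{CaiPu}, \citet{Lin}, \citet{Halconruy} and \citet{Xiang} for regression. For covariate shift in kernel and H\"older regression see \citet{Ma}, \citet{Zhou} and \citet{Zam}. For general classes, \citet{HK} give minimax rates for classification in terms of transfer exponents, and \citet{Baxter} and \citet{Trip} give upper bounds for shared representations. Our risk is a worst case over designs, so our results do not imply those for regular designs. In particular they do not imply (\ref{eq:CP}); see Corollary \ref{cor:holder}.

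The fat-shattering dimension is due to \citet{KS}, and its role for a single task was established by \citet{BLW} and \citet{ABCH}. The closest combinatorial work is that of \citet{HuPeale}. They study one sample and two classes, introduce mutual shattering dimensions, and restrict a function to the set where it agrees with another. The dimension in Section \ref{sec:iid} is a two-scale relative of theirs.

Several tools are borrowed. The clipping step is from \citet{CaiPu}. Lemma \ref{lem:list} adapts to real values the halving argument for partial concepts of \citet{AHHM}, and combines it with the compression argument of \citet{MY} and the idea of covers built from unlabeled data of \citet{Hopkins}. Lemma \ref{lem:select} is a variant of the disagreement-based regression of \citet{Amortila} that tolerates $L_1$ misspecification. The localization in the lower bound follows \citet{YB}. The sampling plan resembles multilevel Monte Carlo \citep{Giles}.

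\subsection{Organization and Notation}

Section \ref{sec:form} sets up the problem. Section \ref{sec:minimax} gives the algorithm and the minimax risk for an arbitrary relation, and Section \ref{sec:iid} treats additive posterior drift under i.i.d.\ sampling. Adaptation and multiple sources are the subjects of Sections \ref{sec:ada} and \ref{sec:multi}. Section \ref{sec:disc} describes what remains open. All proofs are in the Appendix.

Throughout, $n_P,n_Q\ge3$, $N=n_P+n_Q$ and $\Lambda=\lceil\log_2N\rceil$. We write $a\lesssim b$ if $a\le C(\ln N)^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. The constants $c,C>0$ are absolute, except that in the examples (Theorem \ref{th:link} and Section \ref{sec:examples}) they may depend on the function classes and exponents. We set $a/0=\infty$ for all $a\ge0$. The class $\Ho(\beta)$ consists of the functions on $[0,1]^d$ whose $\beta$-H\"older norm, which includes the supremum norm, is at most $1/2$. As is customary in VC theory, the rules constructed below are assumed measurable. This is automatic for countable families.

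\section{Problem Formulation}\label{sec:form}

\begin{definition}[Relation]
A relation on a measurable space $\X$ is a family $\{(f_\theta,g_\theta,b_\theta):\theta\in\Theta\}$ of functions $f_\theta,g_\theta:\X\to[-1,1]$ and $b_\theta:\X\to[0,1]$. A point $x_0$ is \emph{bias-free} if $b_\theta(x_0)=0$ for all $\theta$. It is \emph{neutral} if, in addition, $f_\theta(x_0)$ and $g_\theta(x_0)$ do not depend on $\theta$.
\end{definition}

Let $(f,g,b)$ be the true triple. The target covariates $X_1,\dots,X_{n_Q}$ are i.i.d.\ from $Q$. A \emph{sampling plan} is a nonrandom list $\br=(r_1,r_2,\dots)$ of positive integers with sum at most $n_P$. The source data are i.i.d.\ covariates $X_i'\sim P$ with responses
$$Y'_{il}=g(X_i')+z'_{il},\qquad l=1,\dots,r_i.$$
The two samples are independent. Given the covariates, the noise variables are independent, the law of each depends only on its domain and its own covariate, and $\E(e^{\lambda z}\mid X)\le e^{\lambda^2/2}$ for all $\lambda\in\R$.

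Fix a bias strength $\epsilon\in[0,1]$ and a continuous, concave, nondecreasing function $\varphi$ with $\varphi(0)=0$ and $\varphi(t)=1$ for $1\le t\le\infty$. The parameter space consists of all $\theta$, $P$, $Q$ and noise laws such that
\begin{equation}\label{eq:space}
\int b_\theta\,dP\le\epsilon,\qquad Q(A)\le\varphi(P(A))\quad\text{for all measurable }A.
\end{equation}
The choice $\varphi(t)=t\wedge1$ means that $P=Q$. The choice $\varphi(t)=Bt^\kappa\wedge1$ covers all density ratios whose $L_{1/(1-\kappa)}(P)$ norm is at most $B$. With the supremum taken over the parameter space, define
$$R(\br)=\inf_{\hat f}\sup\ \E\int(\hat f-f)^2\,dQ,\qquad R^*=\min_{\br}R(\br),\qquad R^{\rm iid}=R(1,\dots,1),$$
where the last plan has $n_P$ entries. Clearly $R^*\le R^{\rm iid}$.

A class $\V$ of partially defined functions \emph{$\gamma$-shatters} the points $z_1,\dots,z_k$ with levels $a_1,\dots,a_k$ if, for every $\sigma\in\{\pm1\}^k$, some $v\in\V$ is defined at all the $z_i$ and satisfies $\sigma_i(v(z_i)-a_i)\ge\gamma$ for all $i$. The supremum of such $k$ is denoted by $\fat_\gamma(\V)$.

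\begin{definition}[Transfer dimension]\label{def:dim}
Let $\V_{\eta,\tau}$ be the class of partial functions on $\X\times\R$ given by
$$(x,y)\mapsto f_\theta(x)\quad\text{on the domain}\quad\{(x,y):|g_\theta(x)-y|\le\eta,\ b_\theta(x)\le\tau\},\qquad\theta\in\Theta.$$
The transfer dimension is $D(\gamma,\eta,\tau)=\fat_\gamma(\V_{\eta,\tau})$.
\end{definition}

It is nondecreasing in $\eta$ and $\tau$. The points of a shattered set have distinct first coordinates.

\section{Minimax Risk}\label{sec:minimax}

\subsection{Candidate Lists}

Our basic tool turns unlabeled points into a short list of candidates. A \emph{list} is a nonempty finite set of everywhere defined functions with values in $[-1,1]$.

\begin{lemma}\label{lem:list}
Let $\V$ be a class of partial functions with values in $[-1,1]$, let $1/N\le\gamma\le1$, and put $D=\fat_\gamma(\V)$. From $n$ i.i.d.\ points with unknown law $\pi$, $1\le n\le N$, one can construct a list $L$ with $\ln|L|\lesssim D$ and the following property. For each fixed $v\in\V$, with probability at least $1-N^{-3}$, some $h\in L$ satisfies
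$$\pi\{z:\ v\text{ is defined at }z\text{ and }|h(z)-v(z)|>3\gamma\}\lesssim D/n.$$
\end{lemma}

\subsection{The Multiscale Confidence Thresholding (MCT) Algorithm}

\subsubsection{The MCT Estimator}

Let $\gamma_k=2^{-k}$ and $t_k=t_0\gamma_k$ with $t_0\ge1$. Given functions $h_1,\dots,h_m$, put $\bar h_0=0$ and
$$\bar h_k=\bar h_{k-1}+\sgn(h_k-\bar h_{k-1})\cdot\big(|h_k-\bar h_{k-1}|\wedge3t_k\big),\qquad\mct(h_1,\dots,h_m)=\bar h_m.$$
Each step is the confidence thresholding operation of \citet{CaiPu}. The next lemma says that a failure of $h_k$ costs only a multiple of $t_k$, however large the failure is.

\begin{lemma}\label{lem:mct}
If $|f|\le1$, then at every point
$$|\mct(h_1,\dots,h_m)-f|\le t_m\vee\max_{1\le k\le m}8t_k\one\{|h_k-f|>t_k\}.$$
\end{lemma}

\subsubsection{The Dyadic Plan and the Algorithm}

For $j=0,\dots,\Lambda$ put
$$\eta_j=2^{-j},\qquad \rho_j=\lceil6\ln N\rceil4^j,\qquad M_j=\Big\lfloor\frac{n_P}{2(\Lambda+1)\rho_j}\Big\rfloor.$$
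Level $j$ of the \emph{dyadic plan} consists of two batches of $M_j$ covariates, each measured $\rho_j$ times. The plan uses at most $n_P$ measurements and does not depend on the relation.

For a source covariate $X'$, let $Z^{(0)}=(X',0)$. For $j\ge1$, let $Z^{(j)}$ be $X'$ paired with the average of its first $\rho_j$ responses. A covariate of level $j$ thus provides $Z^{(0)},\dots,Z^{(j)}$. We identify a function of $Z^{(0)}$ with a function on $\X$. From the target sample take three disjoint parts $\D_{Q,1},\D_{Q,2},\D_{Q,3}$ of size $\lfloor n_Q/3\rfloor$. The third is used only in Section \ref{sec:ada}.

\medskip\noindent\textbf{Algorithm 1.} \emph{Input:} $m\le\Lambda$, and $\tau_k\ge0$ and $J_k\in\{0,\dots,\Lambda\}$ for $k=1,\dots,m$.
\begin{enumerate}
\item For each $k$, write $(\gamma,\tau,J)=(\gamma_k,\tau_k,J_k)$ and build a list $L^{(k)}$ as follows.
\begin{enumerate}
\item If $J=0$, apply Lemma \ref{lem:list} to $\V_{1,\tau}$ and the points $(X_i,0)$ of $\D_{Q,1}$.
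\item If $J\ge1$ and $M_J=0$, set $L^{(k)}=\{0\}$.
\item Otherwise, for $j=0,\dots,J$, apply Lemma \ref{lem:list} to $\V_{\eta_j,\tau}$ and the points $Z^{(j)}$ of the first batch of level $j$, and call the result $L_j$. For $h\in L_{j-1}$ and $h'\in L_j$, let $\hat\Delta_j(h,h')$ be the fraction of the second batch of level $j$ on which $|h(Z^{(j-1)})-h'(Z^{(j)})|>6\gamma$. For each $h_J\in L_J$, choose $h_j\in L_j$, $j<J$, to minimize $\sum_{j=1}^J\hat\Delta_j(h_{j-1},h_j)$, and put $h_0$ into $L^{(k)}$.
\end{enumerate}
\item With $t_0=6\Lambda+3$, form $L=\{\mct(h_1,\dots,h_m):h_k\in L^{(k)}\}$.
\item Return the least squares estimator $\hat f$ over $L$ on $\D_{Q,2}$.
\end{enumerate}

Step 1(c) is where transfer takes place. The list $L_J$ is short, but its members need an accurate value of $g(x)$ as input. The members of $L_0$ need only $x$, but there are too many of them for the target sample to choose from. The shortest path converts each member of $L_J$ into a member of $L_0$.

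\subsection{Minimax Risk}

For a desired risk level $\delta\ge1/N$, define
\begin{equation}\label{eq:tune}
m=\#\{k\ge1:\gamma_k^2\ge\delta\},\qquad\mu_k\in(0,1]\ \text{ with }\ \gamma_k^2\varphi(\mu_k)=\delta,\qquad\tau_k=\epsilon/\mu_k.
\end{equation}

\begin{theorem}[Minimax upper bound]\label{th:upper}
Use (\ref{eq:tune}) with $\delta=\Gamma+1/N$, and let $J_k$ be the smallest $j\ge0$ with $D(\gamma_k,\eta_j,\tau_k)\le n_Q\Gamma$. For every relation, Algorithm 1 under the dyadic plan satisfies
$$\sup\ \E\int(\hat f-f)^2\,dQ\lesssim\Gamma+\frac1N.$$
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{th:lower}
Let $\br$ be any sampling plan. If the relation has a bias-free point, then $\Gamma\lesssim R(\br)+1/n_Q$. If it has a neutral point, then $\Gamma\lesssim R(\br)+1/N$. Both bounds hold even when the designs are known and the noise is standard normal.
\end{theorem}

Hence $R^*+1/n_Q\approx\Gamma+1/n_Q$ for every relation with a bias-free point, and $R^*+1/N\approx\Gamma+1/N$ for every relation with a neutral point. The implied factors depend on $N$ alone.

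\subsection{Discussion}

When $b\equiv0$ and $P=Q$, formula (\ref{eq:Gamma}) is within a factor of two of
$$\sup_{\gamma,\eta}\ \min\bigg\{\gamma^2,\ \frac{D(\gamma,\eta,0)}{n_Q+n_P(\eta/\gamma)^2}\bigg\}.$$
If $f$ can move by $\gamma$ while $g$ moves by only $\eta$, then one source measurement is worth $(\eta/\gamma)^2$ target observations. The two theorems say that the least favorable such configuration is the only obstacle to transfer.

For a single task, replication does not improve the distribution-free rate. In transfer learning it can.

\begin{theorem}[Necessity of replication]\label{th:link}
Let $\beta\le d$, $b\equiv0$ and $\varphi(t)=t\wedge1$. Let the relation consist of all $f\in\Ho(\beta)$ and all measurable $g:[0,1]^d\to[-1,1]$ such that $f=h\circ g$ for some $1$-Lipschitz function $h$. Then
$$R^*\approx N^{-\frac{2\beta}{2\beta+d}}+n_Q^{-2/3}.$$
However, for every $n_P$ and every plan with $\max_ir_i\le r$,
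$$R(\br)\ge c\Big(n_Q^{-\frac{2\beta}{2\beta+d}}\wedge r^{-2}\Big).$$
\end{theorem}

The first statement is a nonlinear form of auto-smoothing: the source has no regularity, yet its sample size combines with the smoothness of the target. The second shows that any gain in rate requires a number of replicates that grows polynomially in $n_Q$.

\section{Posterior Drift without Replication}\label{sec:iid}

\subsection{Minimax Risk}

Let $F$, $G$ and $H$ be arbitrary nonempty classes of functions with values in $[-1/2,1/2]$. The \emph{additive relation} is
$$f=u+h,\qquad b=|u-g|,\qquad(u,g,h)\in F\times G\times H.$$
Up to the radii of the balls, \citet{CaiPu} study the case $F=\Ho(\beta_Q)$ and $G=\Ho(\beta_P)$, with $H$ a set of polynomials. Let $\U_\tau$ consist of the restrictions of $u$ to $\{|u-g|\le\tau\}$, for $u\in F$ and $g\in G$, and let $V(\gamma,\tau)=\fat_\gamma(\U_\tau)$. Define
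\begin{align*}
\Gamma_{F,G}&=\sup_{\gamma\in(0,1],\ \tau\ge0}\min\bigg\{\frac{V(\gamma,\tau)}{n_Q},\ \gamma^2\varphi\Big(\frac\epsilon\tau\wedge\Big(\frac\epsilon\gamma+\frac{V(\gamma,\tau)}{n_P\gamma^2}\Big)\Big)\bigg\},\\
\Gamma_H&=\sup_{\gamma\in(0,1]}\min\Big\{\frac{\fat_\gamma(H)}{n_Q},\ \gamma^2\Big\}.
\end{align*}
The following selection rule takes the place of replication.

\begin{lemma}\label{lem:select}
Let $L$ be a fixed list and $0<t\le2$. Given $n$ i.i.d.\ source observations, let $\hat v$ maximize $\min_{w\in L}T(v,w)$ over $v\in L$, where
$$T(v,w)=\frac1n\sum_{i=1}^n\one\{|v-w|(X_i')>4t\}\,\sgn\big((v-w)(X_i')\big)\Big(Y_i'-\frac{v+w}2(X_i')\Big).$$
With probability at least $1-CN^{-3}$,
$$P(|\hat v-g|>6t)\le\frac Ct\min_{v\in L}\int(|v-g|-t)_+\,dP+\frac{C\ln(N|L|)}{nt^2}.$$
\end{lemma}

\noindent\textbf{Algorithm 2.} \emph{Input:} $m\le\Lambda$, and for each $k\le m$ a number $\tau_k\ge0$ and a label, ``target'' or ``source''.
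\begin{enumerate}
\item For a target index $k$, apply Lemma \ref{lem:list} at scale $\gamma_k$ to $\U_{\tau_k}$ and the covariates of $\D_{Q,1}$. Call the result $A^{(k)}$.
\item For a source index $k$ and each $1\le i\le k$, apply Lemma \ref{lem:list} at scale $\gamma_i$ to $\U_{2^{k-i}\tau_k}$ and the first half of the source covariates. Form all functions $\mct(v_1,\dots,v_k)$ from these $k$ lists, with $t_0=3$. Select one of them, $\hat v$, by Lemma \ref{lem:select} with $t=3\gamma_k$ on the second half of the source sample. Set $A^{(k)}=\{\hat v\}$.
\item Apply Lemma \ref{lem:list} at scale $\gamma_k$ to $H$ and the covariates of $\D_{Q,1}$. Let $L^{(k)}$ consist of all sums of a member of this list and a member of $A^{(k)}$, truncated to $[-1,1]$.
\item Run steps 2 and 3 of Algorithm 1 with $t_0=22$.
\end{enumerate}

\begin{theorem}[Minimax risk under i.i.d.\ sampling]\label{th:iid}
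Use (\ref{eq:tune}) with $\delta=\Gamma_{F,G}+\Gamma_H+1/N$, and label $k$ ``target'' exactly when $V(\gamma_k,\tau_k)\le n_Q\delta$. Then the risk of Algorithm 2 is $\lesssim\delta$. If $F\cap G\ne\emptyset$ and the relation has a neutral point, then
$$R^{\rm iid}+\frac1N\ \approx\ R^*+\frac1N\ \approx\ \Gamma_{F,G}+\Gamma_H+\frac1N.$$
\end{theorem}

\subsection{Discussion}\label{sec:examples}

Theorem \ref{th:iid} answers, in the distribution-free setting, the questions of \citet{CaiPu} recalled in the introduction.
\begin{itemize}
\item \textbf{Other offset classes.} Any class $H$ may replace the polynomials. Its cost is $\Gamma_H$, its own target-only rate.
\item \textbf{Auto-smoothing.} If $F\subset G$, then $V(\gamma,\tau)=\fat_\gamma(F)$. The rate is then the same for all such $G$, including the class of all functions. The phenomenon does not depend on smoothness.
\item \textbf{Super-acceleration.} For $\tau\le\gamma/2$, a set counted by $V(\gamma,\tau)$ is $(\gamma/2)$-shattered by both $F$ and $G$. So $V$ can be far smaller than either dimension. For example, on $[0,1]^2$ let $F$ consist of the functions nondecreasing in both coordinates, and $G$ of those nondecreasing in the first and nonincreasing in the second. Both classes have infinite fat-shattering dimension, so neither is learnable on its own. Yet for $H=\{0\}$ and $P=Q$,
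\begin{equation}\label{eq:mono}
R^{\rm iid}\approx N^{-2/3}+\epsilon.
\end{equation}
\end{itemize}

\begin{corollary}[H\"older classes under any design]\label{cor:holder}
Let $F=\Ho(\beta_Q)$, $G=\Ho(\beta_P)$ and $\varphi(t)=t\wedge1$. Let $H$ consist of the polynomials of degree at most $T$ that are bounded by $1/2$. Then
$$R^{\rm iid}\approx N^{-\frac{2\beta_{\max}}{2\beta_{\max}+d}}+\Big(\epsilon\wedge n_Q^{-\frac{\beta_Q}{2\beta_Q+d}}\Big)^{\frac d{\beta_Q+d}}n_Q^{-\frac{\beta_Q}{\beta_Q+d}}+\frac1{n_Q}.$$
\end{corollary}

Both phenomena in (\ref{eq:CP}), and the largest tolerable bias, thus survive without any assumption on the design or its support. The linear dependence on $\epsilon$ does not.

\begin{corollary}[Covariate shift for any class]\label{cor:shift}
Let $F=G$ have a neutral point, and let $c\gamma^{-p}\le\fat_\gamma(F)\le C\gamma^{-p}$ for small $\gamma$, where $p>0$. Let $H=\{0\}$, $\epsilon=0$, $n_P\ge n_Q$ and $\varphi(t)=t^\kappa\wedge1$ with $0<\kappa\le1$. If $\kappa\ge2/(2+p)$, then $R^{\rm iid}\approx n_P^{-2/(2+p)}$. Otherwise
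$$R^{\rm iid}\approx n_P^{-\kappa}\ \wedge\ n_Q^{-\frac2{2+p}}\Big(\frac{n_Q}{n_P}\Big)^{\frac{\kappa p}{(1-\kappa)(2+p)}}.$$
\end{corollary}

In the first case covariate shift is free. In the second, the two samples together beat either one alone when $n_P^\kappa\ll n_Q\ll n_P$. \citet{Zhou} and \citet{Zam} found effects of this kind for H\"older classes under other conditions on the designs.

\section{Adaptive Multiscale Confidence Thresholding}\label{sec:ada}

The algorithms depend on $\epsilon$ and $\varphi$ only through their inputs. Suppose we are given candidate relations $\Theta_1,\dots,\Theta_B$.
\begin{itemize}
\item \textbf{Step 1.} Run Algorithm 1 for every candidate and every input whose $\tau_k$ all lie in the grid $\{0\}\cup\{2^{-i}:0\le i\le N\}$.
\item \textbf{Step 2.} Let $\hat f_{\rm ada}$ be the least squares choice among the outputs, computed on $\D_{Q,3}$.
\end{itemize}

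\begin{theorem}[Adaptive upper bound]\label{th:ada}
For every candidate relation, every $\varphi$ and every $\epsilon\in\{0\}\cup[2^{-N},1]$, the risk of $\hat f_{\rm ada}$ over the corresponding parameter space is $\lesssim\Gamma+\ln(eB)/n_Q$. For additive relations under i.i.d.\ sampling, the same holds with Algorithm 2 and with $\Gamma_{F,G}+\Gamma_H$ in place of $\Gamma$.
\end{theorem}

\section{Multiple Source Domains}\label{sec:multi}

Now let $g_\theta=(g_{\theta,1},\dots,g_{\theta,K})$ consist of $K$ source functions with budgets $n_1,\dots,n_K\ge1$, and put $n_P=\max_sn_s$. The $K+1$ tasks may be related in any way, for instance through a shared representation. The source covariates are i.i.d.\ from a common law $P$. A plan specifies how many times $r_{is}\ge0$ source $s$ is measured at the $i$th covariate, subject to $\sum_ir_{is}\le n_s$. In Definition \ref{def:dim}, take $y\in\R^K$ and replace the condition on $g_\theta$ by
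$$|g_{\theta,s}(x)-y_s|\le\eta\sqrt{n_P/n_s},\qquad s=1,\dots,K.$$
Define $\Gamma$ by (\ref{eq:Gamma}), and let $\lesssim$ hide powers of $\ln(KN)$.

\begin{theorem}[Multiple sources]\label{th:multi}
For every relation, $R^*\lesssim\Gamma+1/N$. If there is a neutral point, then $\Gamma/K\lesssim R^*+1/N$.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have shown that one combinatorial quantity determines the distribution-free risk of transfer learning for regression, with noise, bias and covariate shift all present. Several questions remain.

Theorem \ref{th:link} shows that $\Gamma$ does not describe $R^{\rm iid}$ for every relation, and we have no formula for $R^{\rm iid}$ beyond the additive case. Our plans are fixed in advance; choosing the number of replicates after seeing the covariate is an active learning problem and may give faster rates. A worst-case design is pessimistic for nonlocal relations, such as the integral link of \citet{Xiang}. Finally, the algorithms search over large lists and are not computationally efficient, and we have not optimized the logarithmic factors or the dependence on $K$.

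\appendix
\section{Proofs}

Concavity gives three facts that we use repeatedly: $\varphi$ is subadditive, $\varphi(t)\ge t$ on $[0,1]$, and
\begin{equation}\label{eq:conc}
\varphi(at)\le a\varphi(t)\qquad\text{for }a\ge1.
\end{equation}
We also use Bernstein's inequality in the following form. If $\hat s$ is the average of $n$ i.i.d.\ variables with values in $[0,2]$ and mean $s$, then with probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:bern}
\hat s\le2s+C\lambda/n\qquad\text{and}\qquad s\le2\hat s+C\lambda/n.
\end{equation}

\subsection{Proof of Lemma \ref{lem:list}}

If $D=0$, the values taken by the class at any point span an interval of length at most $2\gamma$, and the single function given by the midpoints suffices. If $D\ge n$, take $L=\{0\}$. So assume $1\le D<n$.

Let $\mathbb G=(-1+\gamma\mathbb Z)\cap[-1,1]$, so that $|\mathbb G|\le3N$, and let $[y]$ be the largest grid point not exceeding $y$. Choose a positive integer $k\le CD\ln N$ with $D\log_2(1+3kN)\le k/4$.

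\emph{Step 1: prediction along a known sequence.} Fix points $z_1,\dots,z_k$. For $\U\subset\V$ and $t\le k+1$, let $W_t(\U)$ be the number of pairs $(S,a)$, with $S\subset\{t,\dots,k\}$ and $a\in\mathbb G^S$, such that $\U$ $\gamma$-shatters $(z_i)_{i\in S}$ with levels $a$. The empty pair counts when $\U\neq\emptyset$.

Given labels $y_1,\dots,y_{t-1}\in\mathbb G$, let $\U^t$ consist of the members of $\V$ that are defined at $z_1,\dots,z_{t-1}$ and have these rounded values. Let $\U^{t,y}$ consist of those that are also defined at $z_t$, with rounded value $y$. Predict the smallest $\hat y_t\in\mathbb G$ that maximizes $W_{t+1}(\U^{t,y})$ over $y$.

Suppose that $v$ is defined at all the $z_i$ and that $y_i=[v(z_i)]$. Then $W_t(\U^t)\ge W_{t+1}(\U^{t+1})\ge1$ for all $t$. Now let $|\hat y_t-y_t|\ge3\gamma$. A pair counted by $W_{t+1}$ for either $\U^{t,y_t}$ or $\U^{t,\hat y_t}$ is counted by $W_t(\U^t)$. A pair counted for both gives a second one, obtained by adding the index $t$ with level $(y_t\wedge\hat y_t)+2\gamma$. Therefore
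$$W_t(\U^t)\ge W_{t+1}(\U^{t,y_t})+W_{t+1}(\U^{t,\hat y_t})\ge2W_{t+1}(\U^{t+1}).$$
Since $W_1(\V)\le\sum_{i\le D}\binom ki(3N)^i\le(1+3kN)^D$, this happens for at most $k/4$ indices $t$. For all other $t$ we have $|\hat y_t-y_t|\le2\gamma$, and so $|\hat y_t-v(z_t)|\le3\gamma$.

\emph{Step 2: the list.} With $t$, $(z_i)_{i\ne t}$ and $(y_i)_{i<t}$ fixed, $\hat y_t$ is a function of $z_t$. Call it a \emph{weak rule} if the $z_i$, $i\ne t$, are among the sample points $Z_1,\dots,Z_n$. Let $T$ be the smallest odd integer exceeding $8\ln(2N)$, and let $L$ consist of all pointwise medians of $T$ weak rules. A member of $L$ is described by positions $t$, sample indices and labels. The number $A$ of descriptions is at most $(k(3N^2)^k)^T$, so $\ln|L|\le\ln A\lesssim D$.

Say that a function \emph{errs} at $z$ if $v$ is defined at $z$ and the two differ there by more than $3\gamma$. We claim that some member of $L$ errs at no sample point. Let $I$ be the set of sample points at which $v$ is defined; we may assume that it is nonempty. Given any distribution on $I$, draw $z_1,\dots,z_k$ independently from it, label them by $[v(z_i)]$, and draw $t$ uniformly. The resulting weak rule is independent of $z_t$, and by Step 1 it errs at $z_t$ with probability at most $1/4$. By the minimax theorem for finite games, some distribution on weak rules errs with probability at most $1/4$ at every point of $I$. By Hoeffding's inequality, the median of $T$ independent draws errs at a given point with probability at most $e^{-T/8}\le1/(2N)$. A union bound proves the claim.

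\emph{Step 3: generalization.} If $n<2kT$, then $1\lesssim D/n$ and there is nothing to prove. Otherwise fix a description and condition on the at most $kT$ sample points that it uses. If the function errs on a set of $\pi$-measure greater than $s$, then the other sample points all avoid this set with probability at most $e^{-sn/2}$. Take $s=2\ln(AN^3)/n\lesssim D/n$ and sum over descriptions. \qed

\subsection{Proof of Lemma \ref{lem:mct}}

Fix a point. We have $|\bar h_0-f|\le t_0$. If $|\bar h_{i-1}-f|\le t_{i-1}$ and $|h_i-f|\le t_i$, then $|h_i-\bar h_{i-1}|\le3t_i$, so $\bar h_i=h_i$. Hence the final error is at most $t_m$ unless $|h_k-f|>t_k$ for some $k$. For the first such $k$ we have $|\bar h_{k-1}-f|\le2t_k$, and the remaining steps move the estimate by at most $\sum_{i\ge k}3t_i\le6t_k$. \qed

\subsection{Proof of Lemma \ref{lem:select}}

Let $v^*$ attain the minimum, with value $\Delta$. Let $P_n$ be the empirical law of the covariates, and put
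$$\Delta_n=\int(|v^*-g|-t)_+\,dP_n,\qquad A_w=\{|v^*-w|>4t\},\qquad\lambda=\ln(N^3|L|).$$
On $A_w$,
$$\sgn(v^*-w)\Big(g-\frac{v^*+w}2\Big)\ge\frac{|v^*-w|}2-|v^*-g|\ge t-(|v^*-g|-t)_+.$$
Given the covariates, with probability at least $1-N^{-3}$ the noise part of $T(v^*,w)$ is, for all $w$, at least
$$-\sqrt{2\lambda P_n(A_w)/n}\ \ge\ -\frac t2P_n(A_w)-\frac\lambda{nt}.$$
On this event $T(v^*,w)\ge\frac t2P_n(A_w)-E$ for all $w$, where $E=\Delta_n+\lambda/(nt)$. The definition of $\hat v$ then gives $T(\hat v,v^*)\ge-E$. As $T$ is antisymmetric, $T(v^*,\hat v)\le E$, and so $P_n(A_{\hat v})\le4E/t$.

Applying (\ref{eq:bern}) to $\Delta_n$ and to every $P_n(A_w)$ gives $P(A_{\hat v})\le C\Delta/t+C\lambda/(nt^2)$. Finally, $P(|v^*-g|>2t)\le\Delta/t$ by Markov's inequality. \qed

\subsection{A Common Reduction}

We first record a standard bound. If $\hat f$ is the least squares estimator over a fixed list $L$ from $n$ target observations, and $\|\cdot\|$ is the $L_2(Q)$ norm, then
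\begin{equation}\label{eq:ls}
\E\|\hat f-f\|^2\le4\min_{h\in L}\|h-f\|^2+\frac{16\ln|L|}n.
\end{equation}
To see this, let $U_i(h)=(Y_i-h(X_i))^2-z_i^2$, which has mean $\|h-f\|^2$. Since $|h-f|\le2$,
$$\E e^{-U_i(h)/4}\le\E e^{-(h-f)^2(X_i)/8}\le e^{-\|h-f\|^2/16}.$$
Jensen's inequality gives $\E\max_h\{n\|h-f\|^2/16-\sum_iU_i(h)/4\}\le\ln|L|$. As $\hat f$ minimizes $\sum_iU_i(h)$, (\ref{eq:ls}) follows.

\begin{lemma}\label{lem:reduce}
Let $m$ and $\mu_k$ be as in (\ref{eq:tune}), and let $1\le t_0\lesssim1$. Suppose that the lists $L^{(k)}$, $k\le m$, are independent of $\D_{Q,2}$ and satisfy $\ln|L^{(k)}|\lesssim n_Q\delta$. Suppose also that, outside an event of probability $\lesssim1/N$, each $L^{(k)}$ contains a function $h_k$ with
\begin{equation}\label{eq:goal}
Q(|h_k-f|>t_0\gamma_k)\lesssim\varphi(\mu_k).
\end{equation}
Then steps 2 and 3 of Algorithm 1, run with this $t_0$, have risk $\lesssim\delta$.
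\end{lemma}

\begin{proof}
We have $m\le\Lambda$ and $\gamma_m^2<4\delta$. Outside the exceptional event, Lemma \ref{lem:mct} gives
$$\|\mct(h_1,\dots,h_m)-f\|^2\lesssim\gamma_m^2+\sum_{k\le m}\gamma_k^2\varphi(\mu_k)\lesssim\delta.$$
The members of $L$ take values in $[-1,1]$, and $\ln|L|\le\sum_k\ln|L^{(k)}|\lesssim n_Q\delta$. Apply (\ref{eq:ls}) conditionally on $L$.
\end{proof}

The upper bound proofs use only two properties of $\tau_k$:
\begin{equation}\label{eq:tau}
\epsilon/\tau_k\ge\mu_k,\qquad P(b>a\tau_k)\le2\mu_k/a\quad\text{for all }a\ge1.
\end{equation}
For $\epsilon>0$ the second is Markov's inequality. For $\epsilon=0$ we have $\tau_k=0$ and $b=0$ $P$-almost surely, so both hold.

\subsection{Proof of Theorem \ref{th:upper}}

We check the hypotheses of Lemma \ref{lem:reduce}. Fix $k$, drop it from $\gamma_k,\mu_k,\tau_k,J_k$, and put $D_j=D(\gamma,\eta_j,\tau)$. For every $j$,
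\begin{equation}\label{eq:dich}
D_j\le n_Q\Gamma\qquad\text{or}\qquad D_j<n_P\eta_j^2\mu.
\end{equation}
Otherwise, at $(\gamma,\eta_j,\tau)$ the first entry of the minimum in (\ref{eq:Gamma}) would exceed $\Gamma$, and by (\ref{eq:tau}) the second would be at least $\gamma^2\varphi(\mu)=\delta>\Gamma$. At $j=\Lambda$ the second alternative forces $D_j=0$. So $J$ exists and $J\le\Lambda$. In all three cases of the algorithm, $\ln|L^{(k)}|\lesssim D_J\le n_Q\delta$. It remains to prove (\ref{eq:goal}).

\emph{Case (a).} Since $|g|\le1$, the true partial function in $\V_{1,\tau}$ is defined at $(x,0)$ whenever $b(x)\le\tau$. By Lemma \ref{lem:list}, some $h\in L^{(k)}$ has
$$Q(|h-f|>3\gamma)\lesssim Q(b>\tau)+D_0/n_Q\le\varphi(2\mu)+\delta\le3\varphi(\mu).$$

If $J\ge1$, the minimality of $J$ and (\ref{eq:dich}) give
\begin{equation}\label{eq:src}
1\le D_{j-1}<4n_P\eta_j^2\mu,\qquad j=1,\dots,J.
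\end{equation}

\emph{Case (b).} Here $M_J=0$, so $n_P\eta_J^2\lesssim1$. Then (\ref{eq:src}) gives $1\lesssim\mu\le\varphi(\mu)$, and (\ref{eq:goal}) is trivial.

\emph{Case (c).} Now $n_P\eta_j^2\lesssim M_j$ for $j\le J$. By (\ref{eq:src}), and because $D_j\le D_{j-1}$ and $M_j\le M_{j-1}$,
\begin{equation}\label{eq:ratio}
\frac{1+D_{j-1}}{M_j}\lesssim\mu\quad(1\le j\le J),\qquad\frac{1+D_j}{M_j}\lesssim\mu\quad(0\le j\le J).
\end{equation}
Let $\Pr$ denote the joint law of $Z^{(0)},\dots,Z^{(J)}$ generated from one fresh covariate $X'\sim P$. The second coordinate of $Z^{(j)}$ differs from $g(X')$ by more than $\eta_j$ with probability at most $2e^{-\rho_j\eta_j^2/2}\le2N^{-3}$. So $Z^{(j)}$ lies outside the domain of the true partial function in $\V_{\eta_j,\tau}$ with probability at most $2\mu+2N^{-3}$. By Lemma \ref{lem:list} and (\ref{eq:ratio}), outside an event of probability $(J+1)N^{-3}$ there are $h_j^*\in L_j$ with
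\begin{equation}\label{eq:star}
\Pr\big(|h_j^*(Z^{(j)})-f(X')|>3\gamma\big)\lesssim\mu,\qquad j=0,\dots,J.
\end{equation}

Let $\Delta_j(h,h')=\Pr(|h(Z^{(j-1)})-h'(Z^{(j)})|>6\gamma)$. By (\ref{eq:star}), $\Delta_j(h_{j-1}^*,h_j^*)\lesssim\mu$. The second batches are independent of the lists. Apply (\ref{eq:bern}) with $\lambda=\ln(N^3|L_{j-1}||L_j|)\lesssim1+D_{j-1}$, and use (\ref{eq:ratio}). Outside an event of probability $2JN^{-3}$, for all $j$ and all pairs,
$$\hat\Delta_j\lesssim\Delta_j+\mu\qquad\text{and}\qquad\Delta_j\lesssim\hat\Delta_j+\mu.$$
Let $h_0,\dots,h_J$ be the chain that the algorithm selects for $h_J=h_J^*$. By its minimality,
$$\sum_j\Delta_j(h_{j-1},h_j)\lesssim\sum_j\hat\Delta_j(h_{j-1},h_j)+J\mu\le\sum_j\hat\Delta_j(h_{j-1}^*,h_j^*)+J\mu\lesssim\mu.$$
The triangle inequality and (\ref{eq:star}) for $j=J$ give $P(|h_0-f|>(6J+3)\gamma)\lesssim\mu$. This event depends on $x$ alone, so (\ref{eq:space}) and (\ref{eq:conc}) give (\ref{eq:goal}).

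Over all $k$, the exceptional events have probability at most $C\Lambda^2N^{-3}$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

For a finite set $S\subset\X$, let $\|v\|_S^2$ be the average of $v^2$ over $S$.

\begin{lemma}\label{lem:fano}
Let $x_0\notin S$ be bias-free, and let $\Sigma\subset\Theta$ be finite with $\lambda=\ln|\Sigma|\ge\ln2$. Suppose that, for all distinct $\theta,\theta'\in\Sigma$,
$$\rho\le\|f_\theta-f_{\theta'}\|_S\le4\rho,\qquad\|g_\theta-g_{\theta'}\|_S\le\eta,\qquad|f_\theta-f_{\theta'}|(x_0)\vee|g_\theta-g_{\theta'}|(x_0)\le1/N.$$
Suppose also that each $b_\theta$ has average at most $\tau$ on $S$. Then for every plan,
$$R(\br)\ge c\min\Big\{\frac\lambda{n_Q},\ \rho^2\varphi\Big(\frac\epsilon\tau\wedge\frac\lambda{n_P\eta^2}\Big)\Big\}.$$
\end{lemma}

\begin{proof}
Put
$$p_0=1\wedge\frac\epsilon\tau\wedge\frac\lambda{8n_P\eta^2},\qquad q=\varphi(p_0)\wedge\frac\lambda{128n_Q\rho^2},\qquad p=p_0\wedge q.$$
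Then $p\le q\le\varphi(p)$. Let $P$ spread mass $p$ uniformly on $S$ and put the rest at $x_0$. Define $Q$ in the same way with $q$. Then $\int b_\theta\,dP\le p\tau\le\epsilon$. If $A$ contains $x_0$, then $Q(A)\le P(A)\le\varphi(P(A))$. If $A$ misses $x_0$ and contains a fraction $a$ of $S$, then $Q(A)=aq\le a\varphi(p)\le\varphi(ap)$. So (\ref{eq:space}) holds.

With standard normal noise, the Kullback--Leibler divergence between two members of $\Sigma$ is at most
$$8n_Qq\rho^2+\frac{n_Pp\eta^2}2+\frac1{2N}\le\frac\lambda{16}+\frac\lambda{16}+\frac\lambda8=\frac\lambda4,$$
whatever the plan, because $\sum_ir_i\le n_P$ and $N\ge6$. Every test therefore has average error probability at least $1/10$. This follows from Fano's inequality if $|\Sigma|\ge3$, and from Pinsker's inequality if $|\Sigma|=2$. The squared $L_2(Q)$ separation is at least $q\rho^2$, so $R(\br)\ge q\rho^2/40$. Now use (\ref{eq:conc}).
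\end{proof}

Triples with $\gamma<1/N$ contribute at most $N^{-2}$ to $\Gamma$. So fix $(\gamma,\eta,\tau)$ with $\gamma\ge1/N$, and a finite $k$ with $1\le k\le D(\gamma,\eta,\tau)$. Let $S$ consist of the first coordinates of a shattered set of size $k$, and let $\theta_\sigma$ realize the pattern $\sigma$. Any two of the $g_{\theta_\sigma}$ differ by at most $2\eta$ on $S$, and $b_{\theta_\sigma}\le\tau$ on $S$.

Suppose first that $x_0$ is neutral, so that $x_0\notin S$. A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the patterns. Hence there are at least $e^{k/8}$ patterns at mutual distance greater than $k/4$. They give a set $\Sigma_0$ of parameters whose target functions are $\gamma$-separated in $\|\cdot\|_S$.

Let $\Sigma_{i+1}$ be a maximal $2^{i+1}\gamma$-separated subset of $\Sigma_i$. Then $|\Sigma_I|=1$ for some $I\le\log_2(4N)$, so $|\Sigma_i|/|\Sigma_{i+1}|\ge|\Sigma_0|^{1/I}>1$ for some $i$. The balls of radius $2^{i+1}\gamma$ centered in $\Sigma_{i+1}$ cover $\Sigma_i$. Let $\Sigma$ be the part of $\Sigma_i$ in the most populated ball, and let $\rho=2^i\gamma$. Then, for distinct $\theta,\theta'\in\Sigma$,
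\begin{equation}\label{eq:local}
|\Sigma|\ge2,\qquad k\lesssim\ln|\Sigma|,\qquad\gamma\le\rho\le\|f_\theta-f_{\theta'}\|_S\le4\rho.
\end{equation}
Lemma \ref{lem:fano} and (\ref{eq:conc}) give
$$\min\Big\{\frac k{n_Q},\ \gamma^2\varphi\Big(\frac\epsilon\tau\wedge\frac k{n_P\eta^2}\Big)\Big\}\lesssim R(\br).$$
Let $k$ increase to $D(\gamma,\eta,\tau)$ and take the supremum.

Now suppose that $x_0$ is only bias-free. Triples with $D\le2+16\ln(9N^2)$ contribute $\lesssim1/n_Q$ to $\Gamma$. For the others, delete $x_0$ from $S$ if necessary; we may assume that $k\ge16\ln(9N^2)$ points remain. Divide $[-1,1]^2$ into at most $9N^2$ squares of side $1/N$, and keep only those members of $\Sigma_0$ for which $(f_\theta(x_0),g_\theta(x_0))$ lies in the most populated square. At least $e^{k/16}$ parameters remain, and the rest of the argument is unchanged. \qed

\subsection{Proof of Theorem \ref{th:link}}

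Put $p=d/\beta$. The supremum-norm entropy of $\Ho(\beta)$ at scale $\gamma$ is at most $C\gamma^{-p}$ \citep{KT}, so $\fat_\gamma(\Ho(\beta))\le C\gamma^{-p}$. Conversely, for $\gamma\le c$, the class contains all signed sums of at least $c\gamma^{-p}$ disjoint bumps of height $\gamma$ that vanish at the origin. In this and the later examples, lower bounds are applied to a subrelation with a neutral point. The term $1/N$ can be dropped, since a two-point argument gives $R^*\ge c/N$.

\emph{The value of $R^*$.} We always have $D\le C\gamma^{-p}$, so scales $\eta>\gamma/2$ contribute at most $CN^{-2/(2+p)}$ to $\Gamma$. Let $\eta\le\gamma/2$, and take a shattered set $(x_i,y_i)$. We may assume that $y_i\in[-1,1]$. Since $|f(x_i)-h(y_i)|\le\gamma/2$, the $1$-Lipschitz functions $(\gamma/2)$-shatter the $y_i$. Comparing opposite patterns at two indices gives $|y_i-y_j|\ge\gamma$. So $D\le1+2/\gamma$, and these scales contribute at most $Cn_Q^{-2/3}$.

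Conversely, taking $g=f$ to be a sum of bumps gives $D(\gamma,\gamma,0)\ge c\gamma^{-p}$. Next, since $p\ge1$, we can use $\lfloor c/\gamma\rfloor$ bumps, with centers $x_i$ and signs $\sigma_i$. Put $g=f$ except that $g(x_i)=3i\gamma$. Let $h$ be the identity on $[-1,\gamma]$ and piecewise linear beyond, with $h(3i\gamma)=\sigma_i\gamma$. This shows that $D(\gamma,\eta,0)\ge\lfloor c/\gamma\rfloor$ for every $\eta>0$. Theorems \ref{th:upper} and \ref{th:lower} give the first claim.

\emph{Bounded replication.} Let $\gamma=1/(r+1)$ and $h(y)=\mathrm{dist}(y,2\gamma\mathbb Z)$. We use a device familiar from dithered quantization \citep{Gray}. Let $U$ be the sum of $r+1$ independent uniform variables on $[-\gamma,\gamma]$. It has a continuous density $w$ supported in $[-1,1]$. The conditional law of $U$ given $U\equiv a\pmod{2\gamma}$ is the law $\nu_a$ with mass $2\gamma\,w(a+2\gamma l)$ at $a+2\gamma l$, $l\in\mathbb Z$.

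Any $r$ of the summands are jointly independent of $U\bmod2\gamma$, and each monomial in the expansion of $U^s$, $s\le r$, involves at most $r$ of them. So the moments of $\nu_a$ up to order $r$ equal those of $U$ for almost every $a$, and by continuity for every $a$.

Let $P=Q$ be uniform, and divide $[0,1]^d$ into $M$ cells of equal volume. Attach independent uniform variables on $(0,1)$ to the cells. Given $f\in\Ho(\beta)$ with $0\le f\le\gamma$, let $g(x)$ be the quantile of $\nu_{f(x)}$ at the variable attached to the cell of $x$. Then $f=h\circ g$. Let the source responses take the values $\pm1$ with mean $g(x)$. This noise is admissible by Hoeffding's lemma.

The probability of a string of at most $r$ responses at $x$ is a polynomial of degree at most $r$ in $g(x)$. Hence, after averaging over $g$, the law of the source responses does not depend on $f$ whenever the source covariates fall in distinct cells. This fails with probability at most $n_P^2/M$. Estimators may be truncated to $[-1,1]$, so the loss is bounded and we may let $M\to\infty$.

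Thus $R(\br)$ is at least the target-only minimax risk over $\{f\in\Ho(\beta):0\le f\le\gamma\}$, with uniform design and normal noise. The usual application of Assouad's lemma \citep[Chapter 2]{Tsy}, with bumps of width of order $n_Q^{-1/(2\beta+d)}$ and height $c(\gamma\wedge n_Q^{-\beta/(2\beta+d)})$, bounds this risk below by a constant times the squared height. \qed

\subsection{Proof of Theorem \ref{th:iid}}

\emph{Upper bound.} Fix $k$, drop it from $\gamma_k,\mu_k,\tau_k$, and write $V=V(\gamma,\tau)$. Each statement below holds outside an event of probability $\lesssim N^{-3}$.

Since $\gamma^2\ge\delta>\Gamma_H$, we have $\fat_\gamma(H)\le n_Q\delta$. So the list for $H$ has logarithmic size $\lesssim n_Q\delta$, and it contains a function within $3\gamma$ of $h$ outside a set of $Q$-measure $\lesssim\delta\le\varphi(\mu)$. By Lemma \ref{lem:reduce}, it suffices to show that $\ln|A^{(k)}|\lesssim n_Q\delta$ and that some $v\in A^{(k)}$ satisfies
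\begin{equation}\label{eq:goal2}
Q(|v-u|>19\gamma)\lesssim\varphi(\mu).
\end{equation}
For a target index this follows as in Case (a) of the proof of Theorem \ref{th:upper}.

For a source index, $V/n_Q>\delta>\Gamma_{F,G}$. The second entry of the minimum in $\Gamma_{F,G}$ must then be smaller than $\delta=\gamma^2\varphi(\mu)$. By (\ref{eq:tau}) this forces $\epsilon/\gamma+V/(n_P\gamma^2)<\mu$. Hence
\begin{equation}\label{eq:src2}
\epsilon<\gamma\mu,\qquad1\vee n_Q\delta\le V<n_P\gamma^2\mu.
\end{equation}
For $1\le i\le k$, put $a_i=\gamma_i/\gamma\ge1$ and $V_i=V(\gamma_i,a_i\tau)$. We claim that $V_i\le n_P\gamma^2\mu$. Otherwise $V_i/n_Q>\delta$ by (\ref{eq:src2}). Moreover, both $\epsilon/(a_i\tau)$ and $V_i/(n_P\gamma_i^2)$ would be at least $\mu/a_i^2$, and $\gamma_i^2\varphi(\mu/a_i^2)\ge\gamma^2\varphi(\mu)=\delta$ by (\ref{eq:conc}). This contradicts $\Gamma_{F,G}<\delta$.

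By Lemma \ref{lem:list} and (\ref{eq:tau}), the $i$th list contains a function $v_i$ with
$$P(|v_i-u|>3\gamma_i)\lesssim\mu/a_i+\gamma^2\mu\le2\mu\gamma/\gamma_i.$$
Let $v^*=\mct(v_1,\dots,v_k)$. Lemma \ref{lem:mct} and (\ref{eq:src2}) give
$$\int(|v^*-g|-3\gamma)_+\,dP\le\int|u-g|\,dP+24\sum_{i\le k}\gamma_iP(|v_i-u|>3\gamma_i)\lesssim\gamma\mu.$$
The list $L$ from which $\hat v$ is selected satisfies $\ln(N|L|)\lesssim1+\sum_iV_i\lesssim n_P\gamma^2\mu$. Lemma \ref{lem:select} now gives $P(|\hat v-g|>18\gamma)\lesssim\mu$. Also $P(|u-g|>\gamma)\le\epsilon/\gamma<\mu$. With (\ref{eq:space}) and (\ref{eq:conc}) this proves (\ref{eq:goal2}), and $|A^{(k)}|=1$.

\emph{Lower bound.} Fixing $u=g\in F\cap G$ shows that $D(\gamma,\eta,0)\ge\fat_\gamma(H)$ for every $\eta>0$. So $\Gamma_H\le\Gamma\lesssim R^*+1/N$.

For $\Gamma_{F,G}$, fix $h\in H$, $\gamma\ge1/N$, $\tau\ge0$ and a set $S$ of $k\ge1$ points that is $\gamma$-shattered by $\U_\tau$, through pairs $(u_\sigma,g_\sigma)$. Choose $\Sigma$ and $\rho$ as in (\ref{eq:local}). We apply Lemma \ref{lem:fano} in two ways.
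\begin{itemize}
\item Replace every $g_\sigma$ by one fixed $g_{\sigma_0}$ from $\Sigma$. This is allowed because the relation is a product. The source functions then coincide, and the average bias on $S$ is at most $\tau+4\rho$.
\item Keep the $g_\sigma$. Their mutual distances are at most $4\rho+2\tau$, and the bias is at most $\tau$.
\end{itemize}
By (\ref{eq:conc}), $\rho^2\varphi(s\gamma^2/\rho^2)\ge\gamma^2\varphi(s)$, so $\rho$ may be replaced by $\gamma$ in both bounds. Hence $\min\{k/n_Q,\gamma^2\varphi(s)\}\lesssim R^*$ for each of
$$s_1=\frac\epsilon{\tau+4\gamma},\qquad s_2=\frac\epsilon\tau\wedge\frac k{n_P(4\gamma+2\tau)^2}.$$
Considering the cases $\tau\ge\gamma$ and $\tau<\gamma$ separately shows that
$$\frac\epsilon\tau\wedge\Big(\frac\epsilon\gamma+\frac k{n_P\gamma^2}\Big)\le5s_1+36s_2.$$
Subadditivity of $\varphi$ and (\ref{eq:conc}) give $\Gamma_{F,G}\lesssim R^*+1/N$. Since $R^*\le R^{\rm iid}\lesssim\delta$, the theorem follows. \qed

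\subsection{Proofs for Section \ref{sec:examples}}

For $\varphi(t)=t\wedge1$, the minimum in $\Gamma_{F,G}$ is at most
\begin{equation}\label{eq:split}
\min\{V/n_Q,\ \gamma^2,\ 2\epsilon\gamma\}+\one\{\tau\le\gamma/2\}\min\{2V/N,\ \gamma^2\}.
\end{equation}
It is at least $\min\{V/n_Q,\gamma^2,\epsilon\gamma\}$ at $\tau=\gamma$, and at least $\min\{V/N,\gamma^2\}$ at $\tau=0$.

\emph{Proof of (\ref{eq:mono}).} Let $\tau\le\gamma/2$, and order a shattered set lexicographically. For consecutive points, either $u(x_i)\le u(x_{i+1})$ for all $u\in F$, or $g(x_i)\le g(x_{i+1})$ for all $g\in G$. In both cases the shattering functions satisfy $u(x_i)\le u(x_{i+1})+\gamma$. The pattern $(+,-)$ then gives $a_{i+1}\ge a_i+\gamma$, so $V\le1+1/\gamma$. Now (\ref{eq:split}) gives the upper bound.

For the lower bound, use functions that vanish at the center of the square. Monotone functions of the first coordinate give $V(\gamma,0)\ge c/\gamma$ for small $\gamma$. Points on the antidiagonal, with $g=0$, give $V(1/2,1/2)=\infty$. \qed

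\emph{Proof of Corollary \ref{cor:holder}.} Put $p=d/\beta_Q$ and $p_*=d/\beta_{\max}$. We have $V\le C\gamma^{-p}$ always, and $V\le C\gamma^{-p_*}$ when $\tau\le\gamma/2$. For small $\gamma$, bumps give $V(\gamma,\gamma)\ge c\gamma^{-p}$ with $g=0$, and $V(\gamma,0)\ge c\gamma^{-p_*}$ with $g=u$. So $\Gamma_{F,G}$ has the order of
$$N^{-\frac2{2+p_*}}+\sup_{\gamma\le1}\min\{\gamma^{-p}/n_Q,\ \gamma^2,\ \epsilon\gamma\}.$$
The supremum equals $\min\{n_Q^{-2/(2+p)},\ \epsilon^{p/(p+1)}n_Q^{-1/(p+1)},\ \epsilon\}$. The last entry is smaller than the second only when both are below $1/n_Q$. Finally, $\Gamma_H\le C/n_Q$ because $H$ lies in a finite-dimensional space, and two constant offsets give $R^{\rm iid}\ge c/n_Q$. \qed

\emph{Proof of Corollary \ref{cor:shift}.} Here $\Gamma_{F,G}$ has the order of
$$\sup_{\gamma\le1}\min\{\gamma^{-p}/n_Q,\ \gamma^2,\ \gamma^{2-\kappa(2+p)}n_P^{-\kappa}\}.$$
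If $\kappa(2+p)\ge2$, the supremum is attained at $\gamma=n_P^{-1/(2+p)}$. Otherwise the third entry increases in $\gamma$. It meets the first where $\gamma^{-(2+p)}=(n_Qn_P^{-\kappa})^{1/(1-\kappa)}$. This value is at most $n_P$, so the second entry is not smaller there. The supremum is attained at this $\gamma$ if it is at most one, and at $\gamma=1$ otherwise. \qed

\subsection{Proof of Theorem \ref{th:ada}}

Round each $\tau_k$ in (\ref{eq:tune}) down to the grid. If $\epsilon=0$, nothing changes. Otherwise $\tau_k\ge\epsilon\ge2^{-N}$, so the rounded value either equals $1$ or is at least $\tau_k/2$. Since $b\le1$, (\ref{eq:tau}) holds in both cases. Define the $J_k$, or the labels, from the rounded values. The proofs of Theorems \ref{th:upper} and \ref{th:iid} then apply to this input, so one of the outputs has the risk stated there.

There are at most $B(\Lambda+1)\{(N+2)(\Lambda+1)\}^\Lambda$ outputs, and they are independent of $\D_{Q,3}$. Apply (\ref{eq:ls}) conditionally on them. \qed

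\subsection{Proof of Theorem \ref{th:multi}}

Put $\ell=\lceil6\ln(KN)\rceil$, and give level $j$ two batches of $M_j=\lfloor n_P/(4(\Lambda+1)\ell4^j)\rfloor$ covariates. If $4^jn_s>n_P$, measure source $s$ exactly $\ell\lceil4^jn_s/n_P\rceil$ times at each of them, and let the coordinate $y_s$ of $Z^{(j)}$ be the average of that many responses. Otherwise take no measurement and put $y_s=0$; in this case $\eta_j\sqrt{n_P/n_s}\ge1$.

Source $s$ is then used at most $n_s$ times. The numbers of replicates are nondecreasing in $j$, so a covariate of level $j$ provides $Z^{(0)},\dots,Z^{(j)}$, with $Z^{(0)}=(X',0)$. With probability at least $1-2N^{-3}$, all $K$ coordinates of $Z^{(j)}$ satisfy $|g_s(X')-y_s|\le\eta_j\sqrt{n_P/n_s}$. Finally, $M_j$ is nonincreasing and $n_P\eta_j^2\lesssim M_j\vee1$. These are the only properties of the plan used in the proof of Theorem \ref{th:upper}, which therefore gives the upper bound.

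For the lower bound, the source part of the divergence in Lemma \ref{lem:fano} is now at most
$$\frac p2\sum_{s=1}^Kn_s(2\eta)^2\frac{n_P}{n_s}=\frac{n_Pp(2\eta\sqrt K)^2}2,$$
and the neutral point contributes nothing. The proof of Theorem \ref{th:lower} applies with $2\eta\sqrt K$ in place of $2\eta$. By (\ref{eq:conc}) this loses at most a factor $K$. \qed

\begin{thebibliography}{99}\small
\bibitem[Alon et al.(1997)]{ABCH} Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44.
\bibitem[Alon et al.(2021)]{AHHM} Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. \emph{FOCS}.
\bibitem[Amortila et al.(2024)]{Amortila} Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
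\bibitem[Bartlett et al.(1996)]{BLW} Bartlett, P. L., Long, P. M. and Williamson, R. C. (1996). Fat-shattering and the learnability of real-valued functions. \emph{J. Comput. System Sci.} 52.
\bibitem[Baxter(2000)]{Baxter} Baxter, J. (2000). A model of inductive bias learning. \emph{J. Artificial Intelligence Res.} 12.
\bibitem[Cai and Pu(2024)]{CaiPu} Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
\bibitem[Cai and Wei(2021)]{CaiWei} Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. \emph{Ann. Statist.} 49.
\bibitem[Giles(2008)]{Giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56.
\bibitem[Gray and Stockham(1993)]{Gray} Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39.
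\bibitem[Halconruy et al.(2026)]{Halconruy} Halconruy, H., Bobbia, B. and Lejamtel, P. (2026). Tessellation localized transfer learning for nonparametric regression. arXiv:2601.00987.
\bibitem[Hanneke and Kpotufe(2019)]{HK} Hanneke, S. and Kpotufe, S. (2019). On the value of target data in transfer learning. \emph{NeurIPS}.
\bibitem[Hopkins et al.(2022)]{Hopkins} Hopkins, M., Kane, D. M., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. \emph{COLT}.
\bibitem[Hu and Peale(2022)]{HuPeale} Hu, L. and Peale, C. (2022). Comparative learning: A sample complexity theory for two hypothesis classes. arXiv:2211.09101.
\bibitem[Kearns and Schapire(1994)]{KS} Kearns, M. J. and Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. \emph{J. Comput. System Sci.} 48.
\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.
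\bibitem[Lin and Reimherr(2024)]{Lin} Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.
\bibitem[Ma et al.(2023)]{Ma} Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51.
\bibitem[Moran and Yehudayoff(2016)]{MY} Moran, S. and Yehudayoff, A. (2016). Sample compression schemes for VC classes. \emph{J. ACM} 63.
\bibitem[Reeve et al.(2021)]{Reeve} Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. \emph{Ann. Statist.} 49.
\bibitem[Tripuraneni et al.(2020)]{Trip} Tripuraneni, N., Jordan, M. I. and Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. \emph{NeurIPS}.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Xiang et al.(2026)]{Xiang} Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: A minimax understanding. arXiv:2610.15576.
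\bibitem[Yang and Barron(1999)]{YB} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\bibitem[Zamolodtchikov(2026)]{Zam} Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
\bibitem[Zhou and Yang(2025)]{Zhou} Zhou, L. and Yang, Y. (2025). On a synergistic learning phenomenon in nonparametric domain adaptation. Preprint.
\end{thebibliography}

\end{document}
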